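# A Short Proof of Strong Convergence of the Modified Halpern Method for the Hierarchical Problem and the Split Combination of Variational Inclusion Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Chaloemyotphong and Kangtunyakarn on a modified Halpern method for a hierarchical fixed point problem and a split combination of variational inclusions in Hilbert spaces. Two of their hypotheses, $\sum\sigma_n<\infty$ and $\|x_n-y_n\|=o(\alpha_n\sigma_n)$, make the hierarchical step a summable error. One recursion then shows that the iterates converge strongly to the solution of the split problem nearest to the anchor, and the hierarchical inequality follows by continuity. We keep these two hypotheses and the original step size ranges. As in the original theorem, the anchor weights tend to zero with divergent sum, and the other two weights stay away from zero. The bounded variation conditions on the weights are not needed, and only the split problem has to be assumed solvable.

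**Keywords:** Halpern iteration; hierarchical fixed point problem; split variational inclusion problem

**MSC:** 47H09; 47J25; 49J40

## 1. Introduction

In what follows, $H$, $H_1$ and $H_2$ are real Hilbert spaces, $I$ is the identity, and $Fix(Z)$ is the set of fixed points of a mapping $Z$. When a set $D$ has exactly one point nearest to $u$, that point is written $P_Du$.

**Definition 1.** *A mapping $Z:H\to H$ is nonexpansive if $\|Zx-Zy\|\le\|x-y\|$ for all $x,y\in H$. For $\eta>0$, a mapping $W:H\to H$ is $\eta$-inverse strongly monotone if*
$$\langle x-y,Wx-Wy\rangle\ge\eta\|Wx-Wy\|^2,\quad\forall x,y\in H.$$

Let $S,T:H_1\to H_1$ be nonexpansive. The *hierarchical fixed point problem* of Moudafi and Maingé [1] asks for a point of
$$\Phi=\{x^*\in Fix(T):\ \langle Sx^*-x^*,x-x^*\rangle\le0,\ \forall x\in Fix(T)\}.\tag{1}$$
Moudafi [2] studied it by a Krasnoselski–Mann iteration built on the mappings $\sigma_nS+(1-\sigma_n)T$.

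Let $A:H_1\to H_2$ be bounded and linear, and let $M_A$, $M_B$ be maximal monotone operators on $H_1$, $H_2$. For $i=1,\dots,N$, take mappings $A_i:H_1\to H_1$, $B_i:H_2\to H_2$ and weights $a_i,b_i>0$ with $\sum a_i=\sum b_i=1$. The *split combination of variational inclusion problem* (SCVIP) of Chaloemyotphong and Kangtunyakarn [3] asks for a point of
$$\Omega=\Big\{x\in H_1:\ 0\in\sum_{i=1}^Na_iA_ix+M_Ax,\quad 0\in\sum_{i=1}^Nb_iB_i(Ax)+M_B(Ax)\Big\}.\tag{2}$$
For $N=1$ this is Moudafi's split monotone variational inclusion problem [4], which Kazmi, Ali and Furkan [5] treated jointly with a hierarchical problem by a hybrid method.

Write $J^M_\lambda=(I+\lambda M)^{-1}$ and put
$$U_A=J^{M_A}_{\lambda_A}\Big(I-\lambda_A\sum_{i=1}^Na_iA_i\Big),\qquad U_B=J^{M_B}_{\lambda_B}\Big(I-\lambda_B\sum_{i=1}^Nb_iB_i\Big),$$
$$Ux=U_A\big(x-\gamma A^*(I-U_B)Ax\big).\tag{3}$$
The method of [3] starts from $u,x_1\in H_1$ and reads
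$$\begin{cases}u_n=Ux_n,\\ y_n=(1-\alpha_n)x_n+\alpha_n\big(\sigma_nSx_n+(1-\sigma_n)Tx_n\big),\\ x_{n+1}=\mu_nu+\varphi_ny_n+\theta_nu_n.\end{cases}\tag{4}$$
Theorem 1 of [3] states that $\{x_n\}$ converges strongly to $P_{\Phi\cap\Omega}u$ under the hypotheses recalled in Section 3. The argument in [3] is the only earlier one for that theorem known to us. It first shows that $x_{n+1}-x_n$ and several residuals tend to zero, then places the weak cluster points in both $\Phi$ and $\Omega$, and obtains strong convergence last.

Anchored iterations go back to Halpern [6] and Wittmann [7]. For averaged mappings, Chidume and Chidume [8] and Suzuki [9] showed that the variation of the anchor weights need not be controlled. The closest result for a single nonexpansive mapping is that of Kanzow and Shehu [10, Theorem 4.1], on a three-term Halpern iteration with summable errors; see also [11]. Their proof uses the method of Maingé [12], which distinguishes cases according to whether the distances to the solution eventually decrease.

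The contributions of this paper are the following.

(i) We prove the full theorem of [3] in the opposite order. Its hypotheses imply $\sum\|x_n-y_n\|<\infty$, so strong convergence can be proved first, with no reference to $S$ or $T$. Membership of the limit in $\Phi$ then takes a few lines.

(ii) We prove the convergence directly, without appeal to [6–12]. If the required one-step estimate failed infinitely often, there would be a point of $\Omega$ closer to $u$ than the nearest one. This needs no preliminary proof that the residuals of the whole sequence vanish, no Opial property and no case distinction.

(iii) The proof shows that, with the remaining hypotheses of [3] in force, the bounded variation conditions can be deleted, $\Phi\cap\Omega\ne\emptyset$ can be replaced by $\Omega\ne\emptyset$, and the limit equals $P_\Omega u$.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Bounded sequences in $H$ have weakly convergent subsequences, and the norm is weakly lower semicontinuous.

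If $M$ is maximal monotone and $\lambda>0$, then $I+\lambda M$ is onto by Minty's theorem [13]. If $x\in p+\lambda Mp$ and $y\in q+\lambda Mq$, monotonicity gives $\|p-q\|^2\le\langle x-y,p-q\rangle$. Hence $J^M_\lambda$ is an everywhere defined, single-valued nonexpansive mapping.

We use two elementary formulas. Expanding $\|(x-y)-(Gx-Gy)\|^2$ shows that $I-G$ is nonexpansive if and only if
$$\|Gx-Gy\|^2\le2\langle x-y,Gx-Gy\rangle,\quad\forall x,y\in H.\tag{5}$$
If $w=\sum_jt_jw_j$ is a finite convex combination and $z\in H$, expanding $\|(w_j-w)+(w-z)\|^2$ and averaging gives
$$\|w-z\|^2=\sum_jt_j\big(\|w_j-z\|^2-\|w_j-w\|^2\big).\tag{6}$$

The next two lemmas are known, and we prove them in full. The first is Browder's demiclosedness principle [14] with a standard consequence. The second corresponds to Lemmas 7 and 8 of [3]; for $N=1$ the operator $U$ appears in [4].

**Lemma 1.** *Let $Z:H\to H$ be nonexpansive. If $v_k\rightharpoonup p$ and $v_k-Zv_k\to0$, then $Zp=p$. If $Fix(Z)\neq\emptyset$, then every $u\in H$ has a nearest point in $Fix(Z)$.*

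**Proof.** Apply (5) with $G=I-Z$, $x=v_k$ and $y=p$. The left side tends to $\|Gp\|^2$ and the right side to $0$, so $Gp=0$.

A sequence in $Fix(Z)$ minimizing the distance to $u$ has a weak cluster point. This point is fixed by the first assertion, and it is nearest to $u$ by weak lower semicontinuity. □

We collect the assumptions of [3] on the operators and step sizes.

**Assumption (A).** The operators $A,M_A,M_B$ and the weights $a_i,b_i$ are as in (2). The mappings $A_i$ and $B_i$ are inverse strongly monotone, and $\eta_A$ and $\eta_B$ are the minima of their respective constants. Moreover,
$$0<\lambda_A<2\eta_A,\qquad0<\lambda_B<2\eta_B,\qquad\gamma>0,\qquad\gamma L<1,$$
where $L=\|A^*\|^2$ is the spectral radius of $A^*A$.

**Lemma 2.** *If (A) holds and $\Omega\ne\emptyset$, then $U$ is nonexpansive and $Fix(U)=\Omega$.*

**Proof.** Let $W=\sum a_iA_i$. By convexity of $\|\cdot\|^2$,
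$$\langle x-y,Wx-Wy\rangle\ge\eta_A\sum_{i=1}^N a_i\|A_ix-A_iy\|^2\ge\frac{\lambda_A}{2}\|Wx-Wy\|^2.$$
Thus $\lambda_AW$ satisfies (5), and $U_A$ is a composition of nonexpansive mappings. Also, $U_Ax=x$ means $x-\lambda_AWx\in x+\lambda_AM_Ax$, that is, $0\in Wx+M_Ax$. The same reasoning applies to $U_B$. With $g(x)=(I-U_B)Ax$, we therefore have
$$\Omega=\{x:\ U_Ax=x,\ g(x)=0\}\subseteq Fix(U).$$
Using (5) for $I-U_B$ at the points $Ax$ and $Ay$, we get
$$\begin{aligned}\|Ux-Uy\|^2&\le\|x-y\|^2-2\gamma\langle Ax-Ay,g(x)-g(y)\rangle+\gamma^2L\|g(x)-g(y)\|^2\\&\le\|x-y\|^2-\gamma(1-\gamma L)\|g(x)-g(y)\|^2.\end{aligned}$$
So $U$ is nonexpansive. For $x\in Fix(U)$ and $y\in\Omega$, the same inequality forces $g(x)=g(y)=0$. Then $x=Ux=U_Ax$, and $x\in\Omega$. □

## 3. Main Result

**Theorem 1.** *Suppose that (A) holds and $\Omega\ne\emptyset$. Let $S,T:H_1\to H_1$ be nonexpansive. Let $\{x_n\}$ be given by (4), where $u,x_1\in H_1$, the numbers $\mu_n,\varphi_n,\theta_n,\alpha_n,\sigma_n$ lie in $[0,1]$, and $\mu_n+\varphi_n+\theta_n=1$. Assume that*

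(C1) *$\mu_n\to0$ and $\sum_{n=1}^\infty\mu_n=\infty$;*

(C2) *$\varphi_n,\theta_n\ge c$ for some $c>0$ and all $n$;*

(C3) *$\sum_{n=1}^\infty\sigma_n<\infty$;*

(C4) *$\displaystyle\lim_{n\to\infty}\frac{\|x_n-y_n\|}{\alpha_n\sigma_n}=0$, the quotient being defined for all large $n$.*

*Then $\mathbb F=\Phi\cap\Omega$ is nonempty, and $\{x_n\}$ converges strongly to $P_{\mathbb F}u=P_\Omega u$.*

Theorem 1 of [3] has all of these hypotheses. It assumes in addition that $\mathbb F\ne\emptyset$, that $\varphi_n,\theta_n\le d<1$, and that $\{\mu_n\}$, $\{\varphi_n\}$, $\{\theta_n\}$ have bounded variation. It is therefore contained in the statement above.

**Proof.** By Lemmas 1 and 2, we may choose a point $z$ of $\Omega=Fix(U)$ nearest to $u$. Put
$$s_n=\|x_n-z\|^2,\qquad e_n=\|x_n-y_n\|.$$
By (C4), $e_n\le\sigma_n$ for large $n$. Hence $\sum e_n<\infty$ by (C3).

**Step 1.** *A recursion for $s_n$.*

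Since $\|u_n-z\|\le\|x_n-z\|$ and $\|y_n-z\|\le\|x_n-z\|+e_n$, we have
$$\|x_{n+1}-z\|\le\max\{\|u-z\|,\|x_n-z\|\}+e_n.$$
By induction, $\|x_n-z\|\le\max\{\|u-z\|,\|x_1-z\|\}+\sum_{k<n}e_k$, so $\{x_n\}$ is bounded. Thus $K=\sup_n(2\|x_n-z\|+e_n)$ is finite, and $\|y_n-z\|^2\le s_n+Ke_n$.

Apply (6) to $x_{n+1}=\mu_nu+\varphi_ny_n+\theta_nu_n$ and use (C2). This gives
$$s_{n+1}\le(1-\mu_n)s_n+Ke_n+D_n,\tag{7}$$
where
$$D_n=\mu_n\big(\|u-z\|^2-\|u-x_{n+1}\|^2\big)-c\big(\|y_n-x_{n+1}\|^2+\|u_n-x_{n+1}\|^2\big).$$

**Step 2.** *$x_n\to z$.*

Fix $\varepsilon>0$. We claim that $D_n\le\varepsilon\mu_n$ for all large $n$. Otherwise $D_n>\varepsilon\mu_n$ along a subsequence. For these indices, the definition of $D_n$ gives $\mu_n>0$ and
$$\|u-x_{n+1}\|^2<\|u-z\|^2-\varepsilon,\tag{8}$$
$$c\big(\|y_n-x_{n+1}\|^2+\|u_n-x_{n+1}\|^2\big)<\mu_n\|u-z\|^2.\tag{9}$$
As $\mu_n\to0$ and $e_n\to0$, (9) shows that $x_n-x_{n+1}\to0$ and $x_n-Ux_n\to0$ along the subsequence. Along a further subsequence, $x_n$ and $x_{n+1}$ have a common weak limit $p$. Lemma 1 gives $p\in Fix(U)=\Omega$, and (8) gives $\|u-p\|^2\le\|u-z\|^2-\varepsilon$. This contradicts the choice of $z$ and proves the claim.

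For every sufficiently large $m$, induction in (7) now yields
$$s_{n+1}\le\varepsilon+s_m\prod_{k=m}^n(1-\mu_k)+K\sum_{k=m}^ne_k,\qquad n\ge m.$$
The product tends to $0$ by (C1). Letting $n\to\infty$, then $m\to\infty$, and then $\varepsilon\to0$, we obtain $x_n\to z$. Since $z$ was an arbitrary nearest point, it is the only one, and $z=P_\Omega u$.

**Step 3.** *$z\in\Phi$.*

By (4) and (C4),
$$r_n:=\frac{x_n-y_n}{\alpha_n\sigma_n}=(I-S)x_n+\frac{1-\sigma_n}{\sigma_n}(I-T)x_n\to0.\tag{10}$$
Multiply (10) by $\sigma_n$. Since $\sigma_n\to0$ and $x_n\to z$, we get $Tz=z$.

For $x\in Fix(T)$, (5) gives $\langle(I-T)x_n,x_n-x\rangle\ge0$. Hence, by (10),
$$\langle(I-S)x_n,x_n-x\rangle\le\langle r_n,x_n-x\rangle.$$
In the limit, $\langle Sz-z,x-z\rangle\le0$, so $z\in\Phi$.

Thus the unique point of $\Omega$ nearest to $u$ lies in the subset $\mathbb F$, and therefore $z=P_{\mathbb F}u$. □

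**Remark 1.** Steps 1 and 2 use nothing about $y_n$ except $\sum\|x_n-y_n\|<\infty$. Given this summability and Lemma 2, their conclusion is a case of [10, Theorem 4.1], for which they supply a direct argument. The induction that ends Step 2 is the usual proof of Xu's lemma [15, Lemma 2.5]. Keeping the negative residual terms together with the anchor term is a known device for Halpern-type methods, and no priority is claimed for it; related subsequence criteria are in [12,16]. The use of (10) together with the monotonicity of $I-T$ follows [2,3,5].

**Remark 2.** The order of the proof also avoids three points at which the argument in [3] needs further justification. Step 2 of [3] uses a recursion containing $|\alpha_n-\alpha_{n-1}|$, on which no hypothesis is made. Equation (39) of [3] passes to the limit in a squared norm along a sequence known only to converge weakly. Equation (40) of [3] invokes weak continuity of $S$, which is not assumed. Similar continuity issues in [5] were noted in [17]. In Step 3 above the sequence already converges in norm, so ordinary continuity suffices.

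## 4. Application

### 4.1. Split Zero Point Problem

This problem, studied by Byrne, Censor, Gibali and Reich [18], has the solution set $\Omega_2=\{x\in H_1:0\in M_Ax,\ 0\in M_B(Ax)\}$.

**Corollary 1.** *Let $A,M_A,M_B,\gamma$ be as in (A), let $\lambda_A,\lambda_B>0$, and suppose that $\Omega_2\ne\emptyset$. In (4), take*
$$u_n=J^{M_A}_{\lambda_A}\big(x_n-\gamma A^*(I-J^{M_B}_{\lambda_B})Ax_n\big).$$
*If $S$, $T$ and the sequences are as in Theorem 1, including (C1)–(C4), then $x_n\to P_{\Omega_2}u=P_{\Phi\cap\Omega_2}u$.*

**Proof.** The zero mapping is $\eta$-inverse strongly monotone for every $\eta>0$, so Theorem 1 applies with $A_i=0$ and $B_i=0$. □

### 4.2. Split Combination of Variational Inequalities Problem

Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex. Let $\Omega_3$ be the set of $x\in C$ such that $Ax\in Q$ and
$$\Big\langle\sum_{i=1}^Na_iA_ix,\,v-x\Big\rangle\ge0,\qquad\Big\langle\sum_{i=1}^Nb_iB_i(Ax),\,w-Ax\Big\rangle\ge0,\qquad\forall v\in C,\ w\in Q.$$

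**Corollary 2.** *Replace the resolvents in $U_A$ and $U_B$ by $P_C$ and $P_Q$. If $\Omega_3\ne\emptyset$ and the other hypotheses of Theorem 1 hold, then $x_n\to P_{\Omega_3}u=P_{\Phi\cap\Omega_3}u$.*

**Proof.** The normal cone operators of $C$ and $Q$ are maximal monotone, with resolvents $P_C$ and $P_Q$ [19]. Taking them as $M_A$ and $M_B$ gives $\Omega=\Omega_3$. □

## 5. Numerical Examples

In both examples, $H_1=H_2=\mathbb R$, $N=1$, $A=I$, $M_A=M_B=0$, $B_1=0$, $\lambda_A=\lambda_B=1$, $\gamma=\frac12$ and $\alpha_n=1$. The first satisfies the hypotheses of Theorem 1 but not those of [3]. The second shows that (C4) cannot be omitted.

**Example 1.** Let $A_1=I$, $Tx=\max\{x,0\}$ and $Sx=x-1$. Then $U=0$ and $\Omega=\Phi=\{0\}$. Take $u=0$, $x_1=-\frac12$ and
$$\mu_n=\frac{2+(-1)^n}{12n},\qquad\varphi_n=\frac12,\qquad\theta_n=\frac12-\mu_n,\qquad\sigma_n=\frac1{2^n+1}.$$
If $x_n=-2^{-n}$, then $y_n=\sigma_n(x_n-1)=x_n$ and $x_{n+1}=x_n/2$. Hence $x_n=y_n=-2^{-n}$ for all $n$, and (C1)–(C4) hold. The variation of $\{\mu_n\}$ is infinite, because $\mu_{2k}-\mu_{2k+1}\ge\frac1{12k}$.

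**Example 2.** Let $A_1=0$, $T=I$ and $S=0$. Then $U=I$, $\Omega=\mathbb R$ and $\mathbb F=\{0\}$. Take $u=x_1=1$ and
$$\mu_n=\frac1{n+1},\qquad\varphi_n=\theta_n=\frac n{2(n+1)},\qquad\sigma_n=2^{-n}.$$
Conditions (C1)–(C3) hold. All iterates lie in $[0,1]$, so $|x_n-y_n|=\sigma_nx_n$ is summable. By Steps 1 and 2, $x_n\to P_\Omega u=1\notin\mathbb F$. The quotient in (C4) equals $x_n$ and tends to $1$.

## 6. Conclusions

(i) The main theorem of [3] follows from two short lemmas, the recursion (7) and a passage to the limit in (10). Its bounded variation conditions are unnecessary.

(ii) Condition (C4), inherited from [3], is a substantial restriction on the iterates. Under the other hypotheses of Theorem 1, it can hold only if $P_\Omega u$ already solves the hierarchical problem.
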